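# Optimality of Sharp Codes for the Pure-Loss Channel with Real Equal-Energy Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound on the error probability of coherent-state codes under the best joint measurement, and we determine the codes that attain it. The codewords are real vectors of equal energy, taken from a sphere or from a BPSK, PPM or constant-weight alphabet. The bound is attained exactly by the sharp codes of design theory. Thus, at every photon number, the Hadamard, first-order Reed–Muller, single-parity-check and extended Golay codes, the roots of $E_8$, and the minimal vectors of the Leech lattice have the smallest error probability among all codes of the same size in their alphabet. For every code size from two up to, but excluding, the size of the alphabet, the bound is strictly stronger than the meta-converse, which is therefore never attained. The proofs rest on a determinant inequality. It also shows that sharp codes maximize the Holevo information among ensembles with the same number of signals from their alphabet.

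## I. Introduction

Shannon's theorem [1] gives the rates at which long codes can be reliable, and non-asymptotic bounds [2] approximate the performance of the best code of a given length. Identifying that code is much harder, and it has been done in few cases. Perfect and quasi-perfect codes are optimal for the binary symmetric channel because they meet the hypothesis-testing bound, or meta-converse. The same argument covers other symmetric channels [3]. On the Gaussian channel, even the optimality of the regular simplex was proved only recently [4].

For classical-quantum channels the capacity is known [5], [6], and the meta-converse has a quantum version [7]. Blasco Coll, Vazquez-Vilar and Fonollosa [8] introduced quasi-perfect codes for these channels as a way of meeting that bound. They constructed examples from Bell states and asked whether such codes exist for other channels of practical interest. A natural candidate is the pure-loss optical channel, whose outputs are coherent states. In [9], phase-modulation codes were shown to be quasi-perfect in a finite-dimensional model of this channel, when the dimension equals the number of codewords. The error probability of several fixed coherent-state codes is also known [10]–[13], including that of the first-order Reed–Muller codes. These formulas optimize the measurement, but they do not compare a code with its competitors.

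A different notion of optimality comes from design theory [14]–[16]. A code is *sharp* if it has $s$ distinct distances and is a design of strength $2s-1$. Sharp codes minimize every completely monotonic pair energy [17], [18], and the same linear-programming method bounds the energy of spherical codes of any size [19]. The error probability of the best measurement is not a sum over pairs of codewords, so these theorems do not determine it. A link between the pure-state channel and the linear-programming bounds was found in [20], where coding converses are used to bound the asymptotic rate of codes of a given distance.

In this work we show that sharp codes play the role of perfect codes for coherent states. We consider real signals of equal received energy $E>0$, taken from one of four alphabets $\mathcal X$: a sphere, binary phase-shift keying (BPSK), pulse-position modulation (PPM), or constant-weight pulses. We prove that every code $\mathcal C$ with $2\le M\le|\mathcal X|$ codewords satisfies

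$$
\mathsf P_{\mathsf e}(\mathcal C)\ \ge\ 1-\frac1M\Bigl(\sum_{j=0}^{s}m_j\sqrt{g_j}\Bigr)^2. \tag{1}
$$

The integers $s$ and $m_j$ depend only on $\mathcal X$ and $M$. The numbers $g_j$ are obtained by interpolating $e^{E(t-1)}$ at $s$ points that also depend only on $\mathcal X$ and $M$. Equality holds if and only if $\mathcal C$ is sharp. This identifies the best code, at all energies at once, for several infinite families and for the Golay, $E_8$ and Leech parameters. We know of no earlier proof of optimality for these codes when they have two or more distances. We also prove that (1) is strictly stronger than the meta-converse when $M<|\mathcal X|$. For these alphabets, the question in [8] therefore has a negative answer, in the sense that no such code meets the meta-converse.

The main step is a sharp upper bound on $\det(\mathbb 1+\lambda\rho)$ for the average state $\rho$ of any ensemble of $M$ signals. Its proof uses the polynomials of Delsarte and Levenshtein [14], [16], Choi's inequality [21], and the trace–rank argument of Vybíral [22] and Khare [23]. The new ingredient is a recursion that combines them to control the *inverse* of a kernel matrix (Lemma 4). The passage from determinants to entropies is standard. It was recently used for depolarizing channels in [24].

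Section II proves the determinant inequality. Section III derives (1) and compares it with the meta-converse. Section IV settles the case of equality. Section V applies the results to coherent states, including three kinds of additional noise. Section VI discusses their scope.

### A. Notation

We write $\mathbb 1$ for the identity, $A\le B$ if $B-A$ is positive semidefinite, and $A\circ B$ for the entrywise product. A correlation matrix is a real positive semidefinite matrix with unit diagonal. Given unit vectors $x_1,\dots,x_M$ and a function $p$, we denote by $[p]$ the $M\times M$ matrix with entries $p(x_i\cdot x_l)$. Thus $[pq]=[p]\circ[q]$. Repetitions among the $x_i$ are allowed.

## II. Pure-State Ensembles

### A. Signal Alphabets

Throughout, $\mathcal X$ is one of the following sets of real unit vectors. The parameters $J$, $d_j$ and $a_{\mathcal X}$ are explained below.

| Alphabet | Elements | $J$ | $d_j$ | $a_{\mathcal X}$ |
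|---|---|---|---|---|
| Sphere | all unit vectors of $\mathbb R^n$, $n\ge2$ | $\infty$ | $\binom{n+j-1}{n-1}-\binom{n+j-3}{n-1}$ | 1 |
| BPSK | $\{\pm1/\sqrt n\}^n$ | $n$ | $\binom nj$ | 1 |
| PPM | $n$ blocks of $q\ge2$ slots, one pulse $1/\sqrt n$ per block | $n$ | $\binom nj(q-1)^j$ | 0 |
| Constant weight | $n$ slots, $w$ pulses $1/\sqrt w$, $1\le w\le n/2$ | $w$ | $\binom nj-\binom n{j-1}$ | 0 |

All inner products lie in $[-a_{\mathcal X},1]$. Let $\nu$ be the uniform distribution on $\mathcal X$, and let $\omega$ be the law of $x\cdot y$ under $\nu\times\nu$.

We use the following standard facts [14]–[16]. There are maps $Y_j:\mathcal X\to\mathbb R^{d_j}$, $0\le j\le J$, whose coordinates together form an orthonormal basis of $L^2(\nu)$. There are also polynomials $Q_j$ of degree $j$, with $Q_j(1)=1$, such that

$$
Y_j(x)\cdot Y_j(y)=d_jQ_j(x\cdot y),\qquad d_j\int Q_jQ_h\,d\omega=\delta_{jh}. \tag{2}
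$$

These are the Gegenbauer, Krawtchouk or Hahn polynomials. They are positive on $[1,\infty)$ and have positive leading coefficients. For a finite alphabet, $\omega$ has $J+1$ atoms and $\sum_jd_j=|\mathcal X|$. The three-term recurrence can be written as

$$
d_j(t-1)Q_j=b_j(Q_{j+1}-Q_j)-b_{j-1}(Q_j-Q_{j-1}),\qquad 0\le j<J, \tag{3}
$$

where $b_{-1}=0$ and $b_j=d_jd_{j+1}\int tQ_jQ_{j+1}\,d\omega>0$. By (2), every matrix $[Q_j]$ is positive semidefinite and has rank at most $d_j$.

### B. The Reference Spectrum

Fix an integer $M$ with $2\le M\le|\mathcal X|$. Let $s\ge1$ be determined by

$$
d_0+\dots+d_{s-1}<M\le d_0+\dots+d_s .
$$

Set $m_j=d_j$ for $j<s$ and $m_s=M-(d_0+\dots+d_{s-1})$. For $0\le j\le s$, define

$$
L_j(t)=\sum_{h=0}^{j}m_hQ_h(t),\qquad M_j=L_j(1)=m_0+\dots+m_j . \tag{4}
$$

In particular, $L_0=1$ and $M_s=M$. For BPSK and PPM, the $L_j$ with $j<s$ are the Lloyd polynomials.

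**Lemma 1.** *The polynomial $L_s$ has $s$ simple real zeros $t_1<\dots<t_s<1$. Let $a\ge\max\{a_{\mathcal X},-t_1\}$ and $u(t)=(t+a)/(1+a)$. Then*

$$
uL_j=\sum_{h=0}^{s}A_{jh}L_h,\qquad \sum_{h=0}^sA_{jh}M_h=M_j,\qquad 0\le j<s, \tag{5}
$$

*where $A_{jh}\ge0$, $A_{j,j+1}>0$, and $A_{jh}=0$ for $|j-h|>1$.*

*Proof.* Summing (3) gives

$$
(t-1)L_j=b_j(Q_{j+1}-Q_j),\qquad 0\le j<s. \tag{6}
$$

Substituting $Q_j=(L_j-L_{j-1})/m_j$, with $L_{-1}=0$, we obtain

$$
tL_j=\frac{b_j}{m_j}L_{j-1}+\Bigl(1-\frac{b_j}{m_j}-\frac{b_j}{m_{j+1}}\Bigr)L_j+\frac{b_j}{m_{j+1}}L_{j+1}.
$$

Let $T$ be the $s\times s$ matrix of the coefficients of $L_0,\dots,L_{s-1}$ in these relations. It is tridiagonal with positive off-diagonal entries. A diagonal similarity therefore makes it symmetric, and its eigenvalues are real and simple.

An eigenvector with eigenvalue $\tau$ is proportional to $(L_j(\tau))_{j<s}$, and the last row then forces $L_s(\tau)=0$. Hence the eigenvalues are the zeros of $L_s$. They are smaller than $1$ because $L_s>0$ on $[1,\infty)$.

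The diagonal entries of a symmetric matrix are at least its smallest eigenvalue, so $T_{jj}\ge t_1\ge-a$. This proves the sign conditions. The second identity in (5) is the first one at $t=1$. ∎

**Definition 1.** A function $f$ is *admissible* for $\mathcal X$ and $M$ if, for some $a$ and $u$ as in Lemma 1,

$$
f(t)=\sum_{k\ge0}c_k\,u(t)^k\quad\text{on }[-a,1],\qquad c_k\ge0,\qquad \sum_kc_k=1 .
$$

It is *strictly admissible* if this holds with every $c_k>0$.

The main example is $f(t)=e^{E(t-1)}$ with $E>0$. It is strictly admissible for every $\mathcal X$ and $M$, since its Taylor coefficients at any point $-a$ are positive.

Given an admissible $f$, let $H$ be the polynomial of degree less than $s$ that agrees with $f$ at $t_1,\dots,t_s$. Define the *reference spectrum* $g_0,\dots,g_s$ by

$$
g_s=\frac{1-H(1)}{M},\qquad H=\sum_{j<s}(g_j-g_s)\,d_jQ_j=\sum_{j<s}(g_j-g_{j+1})L_j . \tag{7}
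$$

Evaluating at $t=1$ shows that $\sum_{j\le s}m_jg_j=1$. We regard $g_j$ as an eigenvalue of multiplicity $m_j$.

**Lemma 2.** *For admissible $f$ we have $g_0\ge\dots\ge g_s\ge0$ and*

$$
f=H+g_sL_sF,\qquad F=\sum_{k\ge0}\varphi_ku^k,\qquad \varphi_k\ge0,\qquad\sum_k\varphi_k=1. \tag{8}
$$

*If $f$ is strictly admissible, then $g_0>g_s>0$ and every $\varphi_k$ is positive.*

*Proof.* Start from $u^0=L_0$ and multiply repeatedly by $u$. By (5),

$$
u^k=\sum_{j<s}\delta^{(k)}_jL_j+L_s\sum_{l=0}^{k-1}\beta_l\,u^{k-1-l},
$$

where $\delta^{(0)}=(1,0,\dots,0)$, $\delta^{(k+1)}_h=\sum_{j<s}\delta_j^{(k)}A_{jh}$, and $\beta_l=\delta^{(l)}_{s-1}A_{s-1,s}$. All these coefficients are nonnegative. At $t=1$ we get $\sum_j\delta_j^{(k)}M_j+M\sum_{l<k}\beta_l=1$. We may therefore multiply by $c_k$ and sum over $k$, with absolute convergence on $[-a,1]$.

The first sum becomes a polynomial of degree less than $s$ that agrees with $f$ at the zeros of $L_s$. It is thus $H$, and $g_j-g_{j+1}=\sum_kc_k\delta_j^{(k)}\ge0$. The second sum becomes $L_s$ times a power series in $u$ with nonnegative coefficients. Its value at $t=1$ is $g_s$. Normalizing this series gives $F$. If $g_s=0$, take $F=1$.

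Finally, $g_0-g_1\ge c_0$ and $g_s\varphi_k\ge c_{k+s}\beta_{s-1}$, where $\beta_{s-1}=A_{01}A_{12}\cdots A_{s-1,s}>0$. This gives the last assertion. ∎

*Example 1.* On the sphere with $M\le n+1$ we have $s=1$ and $L_1=1+(M-1)t$. With $\theta=f(-1/(M-1))$, the reference spectrum is $g_0=(1+(M-1)\theta)/M$ and $g_1=(1-\theta)/M$. These are the eigenvalues of the average of $M$ pure states with common overlap $\theta$.

### C. A Trace Inequality

Fix $x_1,\dots,x_M\in\mathcal X$, and let $u$ be as in Lemma 1. Each $[u^k]$ is a correlation matrix. Part (i) of the next lemma is a case of Choi's inequality [21]. Part (ii) adapts the argument of [22], [23] to projections of arbitrary rank.

**Lemma 3.** *Let $X$ be a real positive definite $M\times M$ matrix.*

*(i) For every correlation matrix $\Phi$, we have $(X\circ\Phi)^{-1}\le X^{-1}\circ\Phi$.*

*(ii) For every $k\ge0$, we have $\operatorname{tr}\bigl(X\,(X\circ[u^k])^{-1}\bigr)\le M$.*

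*Proof.* If $X\ge c\mathbb 1$, then $X\circ\Phi\ge c\mathbb 1$, so the inverses exist. The Schur product theorem gives

$$
\begin{pmatrix}X&\mathbb 1\\ \mathbb 1&X^{-1}\end{pmatrix}\circ\begin{pmatrix}\Phi&\Phi\\ \Phi&\Phi\end{pmatrix}
=\begin{pmatrix}X\circ\Phi&\mathbb 1\\ \mathbb 1&X^{-1}\circ\Phi\end{pmatrix}\ge0 .
$$

Taking a Schur complement proves (i).

For (ii), put $u_0=(t+a_{\mathcal X})/(1+a_{\mathcal X})$. Since $u$ is a convex combination of $1$ and $u_0$, the function $u^k$ is a convex combination of powers of $u_0$. The matrix inverse is operator convex, so it suffices to treat $\Phi=[u_0^k]$.

There are orthogonal projections $P_x$ of a common rank such that $\operatorname{tr}(P_xP_y)=u_0(x\cdot y)\operatorname{tr}P_x$:

- For PPM and constant weight, let $P_x$ project onto the occupied slots.
- For the sphere and BPSK, let $P_x=\frac12(\mathbb 1+\sum_h x^{(h)}\gamma_h)$. Here $x^{(h)}$ are the coordinates of $x$, and $\gamma_1,\dots,\gamma_n$ are anticommuting traceless Hermitian matrices with $\gamma_h^2=\mathbb 1$.

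The projections $P_i=P_{x_i}^{\otimes k}$ then have a common rank $r$ and satisfy $\operatorname{tr}(P_iP_l)=r\Phi_{il}$.

Let $z_i$ and $v_i$ be the columns of $X^{1/2}$ and $X^{1/2}(X\circ\Phi)^{-1}$, respectively. Set

$$
\tau=\operatorname{tr}\bigl(X(X\circ\Phi)^{-1}\bigr),\qquad Z=\sum_{i=1}^M v_iz_i^{\mathsf T}\otimes P_i .
$$

Then $Z$ has rank at most $Mr$, and

$$
\operatorname{tr}Z=r\sum_iv_i\cdot z_i=r\tau,\qquad
\operatorname{tr}Z^\dagger Z=r\sum_{i,l}(v_i\cdot v_l)X_{il}\Phi_{il}=r\tau .
$$

The inequality $|\operatorname{tr}Z|^2\le\operatorname{rank}(Z)\operatorname{tr}Z^\dagger Z$ yields $\tau\le M$. ∎

**Lemma 4 (Trace inequality).** *Let $F=\sum_k\varphi_ku^k$ be any convex combination of powers of $u$, and let $\eta>0$. Then*

$$
\operatorname{tr}\Bigl([L_j]\,\bigl([L_sF]+\eta\mathbb 1\bigr)^{-1}\Bigr)\le M_j,\qquad 0\le j\le s. \tag{9}
$$

*Proof.* Let $X_k=[L_su^k]+\eta\mathbb 1$. Then $X_{k+1}=X_k\circ[u]$ and $X_k=X_0\circ[u^k]$. We show that

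$$
y_j(k):=\operatorname{tr}\bigl([L_j]X_k^{-1}\bigr)\le M_j\qquad\text{for all }k\ge0\text{ and }0\le j\le s.
$$

For $j=s$ and every $k$, this follows from $[L_s]\le X_0$ and Lemma 3(ii).

For $j<s$ and $k=0$, we have $0\le[L_j]\le X_0$, and $[L_j]$ has rank at most $M_j$. The matrix $X_0^{-1/2}[L_j]X_0^{-1/2}$ thus has at most $M_j$ nonzero eigenvalues, each at most one. Hence $y_j(0)\le M_j$.

Now assume the claim for some $k$ and all $j\le s$. For $j<s$, Lemma 3(i) and (5) give

$$
y_j(k+1)\le\operatorname{tr}\bigl([L_j]\,(X_k^{-1}\circ[u])\bigr)
=\operatorname{tr}\bigl([uL_j]X_k^{-1}\bigr)
=\sum_hA_{jh}\,y_h(k)\le\sum_hA_{jh}M_h=M_j .
$$

This proves the claim by induction.

Finally, $[L_sF]+\eta\mathbb 1=\sum_k\varphi_kX_k$, and the $X_k$ are uniformly bounded above and below. Operator convexity gives $(\sum_k\varphi_kX_k)^{-1}\le\sum_k\varphi_kX_k^{-1}$, and (9) follows. ∎

### D. The Determinant Bound

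For admissible $f$, all matrices $[f]$ are positive semidefinite. Hence there are unit vectors $|\psi_x\rangle$, $x\in\mathcal X$, with

$$
\langle\psi_x|\psi_y\rangle=f(x\cdot y). \tag{10}
$$

**Theorem 1.** *Let $f$ be admissible. Let $x_1,\dots,x_M\in\mathcal X$, let $(p_i)$ be any probability vector, and put $\rho=\sum_ip_i|\psi_{x_i}\rangle\langle\psi_{x_i}|$. For every $\lambda>0$,*

$$
\det(\mathbb 1+\lambda\rho)\le\prod_{j=0}^s(1+\lambda g_j)^{m_j}. \tag{11}
$$

*If $f$ is strictly admissible, equality for any one $\lambda$ requires*

$$
p_1=\dots=p_M=\frac1M\quad\text{and}\quad[L_s]=M\mathbb 1 . \tag{12}
$$

*Proof.* Let $\Omega=\operatorname{diag}(p_1,\dots,p_M)$. The nonzero eigenvalues of $\rho$ are those of $\Omega[f]$. Assume first that every $p_i$ is positive. With $F$ from Lemma 2 and $\eta>0$, define

$$
R=[L_sF]+\eta\mathbb 1,\qquad B=\Omega^{-1}+\lambda g_sR .
$$

By (8), $[f]+\eta g_s\mathbb 1=[H]+g_sR$. Therefore

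$$
\det\bigl(\mathbb 1+\lambda\Omega([f]+\eta g_s\mathbb 1)\bigr)=\det(\mathbb 1+\lambda g_s\Omega R)\,\det\bigl(\mathbb 1+\lambda B^{-1}[H]\bigr). \tag{13}
$$

We first bound the second factor. For $j<s$, let $V_j$ be the $M\times d_j$ matrix with rows $Y_j(x_i)$. Then $[H]=\sum_{j<s}(g_j-g_s)V_jV_j^{\mathsf T}$. Put

$$
\theta_j=\frac{\lambda(g_j-g_s)}{1+\lambda g_s},\qquad z_j=(1+\lambda g_s)\operatorname{tr}\bigl(V_j^{\mathsf T}B^{-1}V_j\bigr).
$$

Write $\lambda[H]=\Gamma\Gamma^{\mathsf T}$, where $\Gamma$ has column blocks $\sqrt{\lambda(g_j-g_s)}\,V_j$. The second factor equals $\det(\mathbb 1+\Gamma^{\mathsf T}B^{-1}\Gamma)$. By Fischer's inequality, it is at most the product of the determinants of the diagonal blocks. Applying the arithmetic–geometric mean inequality to each block, and then concavity of the logarithm, gives

$$
\begin{aligned}
\log\det\bigl(\mathbb 1+\lambda B^{-1}[H]\bigr)&\le\sum_{j<s}d_j\log\Bigl(1+\frac{\theta_jz_j}{d_j}\Bigr)\\
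&\le\sum_{j<s}d_j\log(1+\theta_j)+\sum_{j<s}\frac{\theta_j}{1+\theta_j}(z_j-d_j).
\end{aligned}\tag{14}
$$

With $\xi=\lambda g_s/(1+\lambda g_s)$, operator convexity gives

$$
(1+\lambda g_s)B^{-1}=\bigl((1-\xi)\Omega^{-1}+\xi R\bigr)^{-1}\le(1-\xi)\Omega+\xi R^{-1}.
$$

Take the trace against $[L_j]=\sum_{h\le j}V_hV_h^{\mathsf T}$. Since $\operatorname{tr}([L_j]\Omega)=M_j$, Lemma 4 yields

$$
z_0+\dots+z_j\le M_j=d_0+\dots+d_j,\qquad j<s .
$$

The weights $\theta_j/(1+\theta_j)$ are nonnegative and nonincreasing by Lemma 2. Summation by parts shows that the last sum in (14) is nonpositive.

Substitute this in (13) and let $\eta\to0$. We obtain

$$
\det(\mathbb 1+\lambda\rho)\le\det\bigl(\mathbb 1+\lambda g_s\,\Omega^{1/2}[L_sF]\,\Omega^{1/2}\bigr)\prod_{j<s}(1+\theta_j)^{d_j}. \tag{15}
$$

By continuity, (15) also holds when some $p_i$ vanish.

The matrix $\Omega^{1/2}[L_sF]\Omega^{1/2}$ is positive semidefinite, of order $M$, and has trace $M$. The determinant on the right of (15) is therefore at most $(1+\lambda g_s)^M$. Since $1+\theta_j=(1+\lambda g_j)/(1+\lambda g_s)$, this proves (11).

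If $f$ is strictly admissible, then $g_s>0$, so equality forces $\Omega^{1/2}[L_sF]\Omega^{1/2}=\mathbb 1$. The diagonal entries give $p_i=1/M$. Since $F\ge\varphi_0>0$ on $[-a,1]$, the other entries give $L_s(x_i\cdot x_l)=0$ for $i\ne l$. ∎

Let $S_\alpha$ be the Rényi entropy of order $\alpha$, with $S_1$ the von Neumann entropy. Write $S_\alpha(g)$ for its value on the reference spectrum, counted with multiplicities. For pure states, $S_1(\rho)$ is the Holevo information of the ensemble.

**Corollary 1.** *In the setting of Theorem 1, $S_\alpha(\rho)\le S_\alpha(g)$ for $0<\alpha<2$. If $f$ is strictly admissible, equality requires (12).*

*Proof.* For $z\ge0$ and suitable constants $C_\alpha>0$,

$$
\begin{aligned}
\int_0^\infty\log(1+\lambda z)\,\lambda^{-1-\alpha}\,d\lambda&=C_\alpha z^\alpha, && 0<\alpha<1,\\
\int_0^\infty\bigl(\log(1+\lambda z)-z\log(1+\lambda)\bigr)\lambda^{-2}\,d\lambda&=-z\log z,\\
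\int_0^\infty\bigl(\log(1+\lambda z)-\lambda z\bigr)\lambda^{-1-\alpha}\,d\lambda&=-C_\alpha z^\alpha, && 1<\alpha<2.
\end{aligned}
$$

Sum these identities over the two spectra, both of which have total mass one, and apply the logarithm of (11). If $f$ is strictly admissible and (12) fails, then (11) is strict for every $\lambda$. ∎

Lemma 4 also gives an energy bound in which the weights may have either sign.

**Corollary 2.** *For admissible $f$, points $x_1,\dots,x_M\in\mathcal X$ and arbitrary real $v_1,\dots,v_M$,*

$$
\sum_{i,l}v_iv_l\,f(x_i\cdot x_l)\ge g_0\Bigl(\sum_iv_i\Bigr)^2 . \tag{16}
$$

*Proof.* Let $\mathbf e$ be the all-ones vector, so that $[L_0]=\mathbf e\mathbf e^{\mathsf T}$. The case $j=0$ of (9) is equivalent to $[L_sF]+\eta\mathbb 1\ge\mathbf e\mathbf e^{\mathsf T}$. Let $\eta\to0$. Since $[H]\ge(g_0-g_s)\mathbf e\mathbf e^{\mathsf T}$, identity (8) gives $[f]\ge g_0\mathbf e\mathbf e^{\mathsf T}$. ∎

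## III. Classical-Quantum Channels

Consider the channel $x\mapsto W_x=|\psi_x\rangle\langle\psi_x|$ defined by (10). A code $\mathcal C=(x_1,\dots,x_M)$ carries $M$ equiprobable messages. Its error probability is

$$
\mathsf P_{\mathsf e}(\mathcal C)=1-\max_{\{\Pi_i\}}\frac1M\sum_{i=1}^M\operatorname{tr}(W_{x_i}\Pi_i),
$$

where the maximum is over all measurements (POVMs) on the output space. Define

$$
\varepsilon(M)=1-\frac1M\Bigl(\sum_{j=0}^sm_j\sqrt{g_j}\Bigr)^2 . \tag{17}
$$

**Theorem 2 (Converse bound).** *Let $2\le M\le|\mathcal X|$ and let $f$ be admissible. Every code of size $M$ in $\mathcal X$ satisfies*

$$
\mathsf P_{\mathsf e}(\mathcal C)\ge\varepsilon(M).
$$

*If $f$ is strictly admissible, equality requires $[L_s]=M\mathbb 1$.*

*Proof.* We associate a prior with the decoder, as in the theory of weighted square-root measurements [25]. Let $\{\Pi_i\}$ be optimal, and set

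$$
\sigma_i=\langle\psi_{x_i}|\Pi_i|\psi_{x_i}\rangle^{1/2},\qquad \Sigma=\sum_i\sigma_i^2=M\bigl(1-\mathsf P_{\mathsf e}(\mathcal C)\bigr),\qquad p_i=\sigma_i^2/\Sigma .
$$

Let $|e_i\rangle=\Pi_i|\psi_{x_i}\rangle/\sigma_i$, with $|e_i\rangle=0$ if $\sigma_i=0$. The Cauchy–Schwarz inequality gives $|e_i\rangle\langle e_i|\le\Pi_i$. The operator $K$ with columns $|e_i\rangle$ is therefore a contraction.

Let $\Psi$ have columns $\sqrt{p_i}\,|\psi_{x_i}\rangle$, and put $\rho=\Psi\Psi^\dagger$. Then

$$
\sqrt\Sigma=\sum_i\sqrt{p_i}\,\sigma_i=\operatorname{tr}(K^\dagger\Psi)\le\|\Psi\|_1=\operatorname{tr}\sqrt\rho\le\sum_jm_j\sqrt{g_j}.
$$

The last step is Corollary 1 with $\alpha=1/2$, which also supplies the condition for equality. ∎

We now compare this bound with the meta-converse [7], [8, Th. 2],

$$
\varepsilon_{\rm mc}(M)=\inf_P\,\sup_\mu\,\alpha_{1/M}(PW\,\|\,P\otimes\mu).
$$

Here $P$ is an input distribution and $\mu$ is an output state. The quantity $\alpha_{1/M}$ is the infimum of $1-\int\operatorname{tr}(W_xT_x)\,dP$ over tests $0\le T_x\le\mathbb 1$ satisfying $\int\operatorname{tr}(\mu T_x)\,dP\le1/M$.

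**Theorem 3 (The meta-converse is not attained).** *If $2\le M<|\mathcal X|$ and $f$ is strictly admissible, then $\varepsilon_{\rm mc}(M)<\varepsilon(M)$. In particular, no code of size $M$ in $\mathcal X$ meets the meta-converse.*

*Proof.* A polynomial $p$ with $p(1)=1$, for which $p(x\cdot y)$ is a positive semidefinite kernel, is a convex combination of the $Q_h$ on the support of $\omega$. Indeed, its coefficients $d_h\int pQ_h\,d\omega$ are integrals of positive semidefinite kernels. This applies to every $u^kQ_j$. In particular,

$$
f=\sum_jf_j\,d_jQ_j,\qquad f_j\ge0,\qquad \sum_jf_jd_j=1 .
$$

Up to an isometry, we may thus take $|\psi_x\rangle=\bigoplus_j\sqrt{f_j}\,Y_j(x)$. Note that $f_0\ge c_0>0$.

Put $m_h=0$ for $h>s$. Then $\int L_sQ_h\,d\omega=m_h/d_h\in[0,1]$. Since $FQ_j$ is a convex combination of the $Q_h$, it follows that

$$
r_j:=\int L_sFQ_j\,d\omega\in[0,1].
$$

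Because $M<|\mathcal X|$, some $h\le J$ has $m_h<d_h$. The polynomial $Q_h$ has positive weight in $u^h$, and hence in $F$. Therefore $r_0<1$.

By (8), $f_j=g_j-g_s(1-r_j)$ for $j<s$, and $f_j=g_sr_j$ for $j\ge s$. Consequently,

$$
f_0<g_0,\qquad f_j\le g_j\ \ (j<s),\qquad f_j\le g_s\ \ (j\ge s). \tag{18}
$$

Define $\ell_j=d_j(g_j-f_j)$ for $j<s$ and $\ell_s=m_sg_s$. These numbers are nonnegative, and their sum is $\ell=\sum_{j\ge s}d_jf_j$. Set

$$
v=\frac1\ell\sum_{j=0}^s\frac{\ell_j}{\sqrt{g_j}}\le\frac1{\sqrt{g_s}},\qquad
\tau_j=\sqrt{\frac{f_j}{M}}\times\begin{cases}g_j^{-1/2},&j<s,\\ v,&j\ge s.\end{cases}
$$

By (18), $\tau_j^2\le1/M$ for every $j$, and $\tau_0^2<1/M$. Direct substitution gives

$$
\sum_jd_j\tau_j\sqrt{f_j}=\frac1{\sqrt M}\sum_{j=0}^sm_j\sqrt{g_j}. \tag{19}
$$

Jensen's inequality gives

$$
M\sum_jd_j\tau_j^2=\sum_{j<s}\frac{d_jf_j}{g_j}+\ell v^2<\sum_{j<s}\frac{d_jf_j}{g_j}+\sum_{j=0}^s\frac{\ell_j}{g_j}=M .
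$$

It is strict because $\ell_0,\ell_s>0$ and $g_0>g_s$.

We can therefore increase $\tau_0$ slightly while keeping $\tau_0^2\le1/M$ and $\sum_jd_j\tau_j^2\le1$. This strictly increases the left side of (19). With the increased value, put

$$
|\phi_x\rangle=\bigoplus_j\tau_jY_j(x),\qquad T_x=|\phi_x\rangle\langle\phi_x| .
$$

Then $T_x\le\mathbb 1$ and $\int T_x\,d\nu\le\mathbb 1/M$. The test is thus feasible for $P=\nu$ and every $\mu$. It satisfies $\operatorname{tr}(W_xT_x)>1-\varepsilon(M)$, with a value independent of $x$. This proves the theorem. ∎

On the sphere, the conclusion is unchanged if $P$ must have finite support. It suffices to truncate $\phi_x$ at a large degree and replace $\nu$ by a positive cubature formula of twice that degree.

## IV. Sharp Codes

A code of $M$ distinct points is a *design of strength $\tau$* if

$$
\frac1{M^2}\sum_{i,l}p(x_i\cdot x_l)=\int p\,d\omega
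$$

for every polynomial $p$ of degree at most $\tau$. For the sphere, the BPSK and PPM alphabets, and the constant-weight alphabet, this is the usual notion of a spherical design, an orthogonal array, and a combinatorial design, respectively [14], [15].

**Definition 2.** A code of distinct points is *sharp* if the inner products between different codewords take $s'$ values and the code is a design of strength $2s'-1$.

The next lemma belongs to the classical theory [14]–[16]. We include its short proof.

**Lemma 5.** *A code of size $M$ is sharp if and only if $[L_s]=M\mathbb 1$. In that case $s'=s$, and the matrices $D_j=m_j[Q_j]/M$, $0\le j\le s$, are mutually orthogonal projections of ranks $m_j$ whose sum is $\mathbb 1$.*

*Proof.* Suppose the code is sharp. Let $p$ be the polynomial of degree $s'$ that vanishes at its $s'$ inner products and has $p(1)=M$. Then $[p]=M\mathbb 1$, and the design property gives $\int pQ_j\,d\omega=1$ for $j<s'$. Hence

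$$
p=\sum_{j<s'}d_jQ_j+cQ_{s'},\qquad c=M-\sum_{j<s'}d_j .
$$

The leading coefficient of $p$ is positive, so $c>0$. Also, $M=\operatorname{rank}[p]\le\sum_{j\le s'}d_j$. Therefore $s'=s$ and $p=L_s$.

Conversely, suppose $[L_s]=M\mathbb 1$. The codewords are then distinct and have at most $s$ inner products. The $D_j$ are positive semidefinite and sum to $\mathbb 1$. For $j<s$, the matrix $D_j$ has trace $d_j$ and rank at most $d_j$, so it is a projection. Its range is orthogonal to the ranges of all other $D_h$, and $D_s$ is the remaining projection.

Computing $\operatorname{tr}(D_jD_h)$ now shows that the design identity holds for $Q_jQ_h$ with $j<s$ and $h\le s$. These products span the polynomials of degree at most $2s-1$, so the code is sharp. ∎

The zeros of $L_s$ are thus the inner products of a sharp code of size $M$, whenever one exists. In that case $t_1\ge-a_{\mathcal X}$, and one may take $a=a_{\mathcal X}$ in Definition 1.

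**Theorem 4 (Optimality of sharp codes).** *Let $\mathcal C\subset\mathcal X$ be a sharp code of size $M\ge2$, and let $f$ be admissible. Then*

$$
\mathsf P_{\mathsf e}(\mathcal C)=\varepsilon(M).
$$

*Among all codes of size $M$ in $\mathcal X$, the code $\mathcal C$ minimizes both the average and the maximal error probability. With the uniform prior, it maximizes $\det(\mathbb 1+\lambda\rho)$ for every $\lambda>0$, and $S_\alpha(\rho)$ for every $0<\alpha<2$, among all ensembles of at most $M$ signals from $\mathcal X$.*

*Conversely, if $f$ is strictly admissible, every code with error probability $\varepsilon(M)$ is sharp. Every ensemble attaining equality in Theorem 1 or Corollary 1 is uniform on a sharp code.*

*Proof.* By Lemma 5, $[L_sF]=M\mathbb 1$. Equations (7) and (8) then give

$$
[f]=M\sum_{j=0}^sg_jD_j . \tag{20}
$$

The uniform average state therefore has the reference spectrum, and equality holds in Theorem 1 and Corollary 1.

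The square-root measurement decodes message $i$ correctly with probability $([f]^{1/2})_{ii}^2$. Each $D_j$ has constant diagonal $m_j/M$, so (20) gives

$$
([f]^{1/2})_{ii}=\frac1{\sqrt M}\sum_jm_j\sqrt{g_j}\qquad\text{for every }i .
$$

Every message thus has error probability $\varepsilon(M)$, and Theorem 2 proves optimality. The converse statements follow from Lemma 5 and the equality conditions already established. ∎

By (20), a sharp code with equal weights also attains (16). On the sphere, the admissible functions with $a=1$ are the continuous absolutely monotone functions on $[-1,1]$ with $f(1)=1$. For these potentials, Corollary 2 extends the energy minimality of sharp codes [17] to competitors with arbitrary signed weights.

## V. Coherent-State Channels and Their Optimal Codes

### A. The Pure-Loss Channel

Suppose that the codeword $x$ reaches the receiver as the multimode coherent state with amplitude vector $\sqrt E\,x$. Here $E>0$ is the mean number of received photons per codeword. The overlaps are

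$$
\langle\sqrt E\,x|\sqrt E\,y\rangle=e^{-E\|x-y\|^2/2}=e^{E(x\cdot y-1)} .
$$

This kernel is strictly admissible, so Theorems 2–4 give (1) and the claims made about it in Section I.

The bound can also be evaluated without finding the zeros of $L_s$.

**Proposition 1.** *For $f(t)=e^{E(t-1)}$, the reference spectrum solves*

$$
m_j\frac{dg_j}{dE}=b_j(g_{j+1}-g_j)-b_{j-1}(g_j-g_{j-1}),\qquad 0\le j\le s, \tag{21}
$$

*with $g(0)=(1,0,\dots,0)$. The term containing $b_s$ is omitted.*

*Proof.* The polynomial $(t-1)H-\partial_EH$ has degree at most $s$ and vanishes at the zeros of $L_s$. Its value at $t=1$ is $M\,dg_s/dE$, so it equals $(dg_s/dE)L_s$. By (6) and (7),

$$
\sum_{j<s}b_j(g_j-g_{j+1})(Q_{j+1}-Q_j)=\sum_{j\le s}m_j\frac{dg_j}{dE}\,Q_j .
$$

Comparing coefficients gives (21). At $E=0$ we have $H=1$, which gives the initial value. ∎

For BPSK, $b_j=\binom{n-1}{j}$. For the sphere, $b_j=\binom{n+j-2}{j}$.

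**Proposition 2.** *For every $E>0$, each code in the following table has the smallest error probability among all codes of the same size in its alphabet. The same holds for the dual of every linear perfect code correcting at least one error, used with PPM or, in the binary case, with BPSK.*

| Alphabet | Code | $M$ | $s$ |
|---|---|---|---|
| BPSK | equidistant Hadamard code of length $n$ | $n+1$ | 1 |
| BPSK | biorthogonal Hadamard code, including first-order Reed–Muller | $2n$ | 2 |
| BPSK | single-parity-check code, $n\ge2$ | $2^{n-1}$ | $\lfloor n/2\rfloor$ |
| BPSK | Golay codes $[23,11,8]$ and $[24,12,8]$ | 2048, 4096 | 3, 4 |
| PPM | $q$-ary simplex code of dimension $k$ | $q^k$ | 1 |
| PPM | ternary Golay codes $[11,5,6]$ and $[12,6,6]$ | 243, 729 | 2, 3 |
| Constant weight | Steiner system $S(5,8,24)$ | 759 | 3 |
| Sphere, $\mathbb R^n$ | regular simplex | $2\le M\le n+1$ | 1 |
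| Sphere, $\mathbb R^n$ | cross-polytope | $2n$ | 2 |
| Sphere, $\mathbb R^3$ | icosahedron | 12 | 3 |
| Sphere, $\mathbb R^8$ | roots of $E_8$ | 240 | 4 |
| Sphere, $\mathbb R^{24}$ | minimal vectors of the Leech lattice | 196560 | 6 |

*Proof.* These codes are sharp; see [16], [26] and [17, Table 1], which list further examples. The dual of a linear perfect code correcting $e$ errors has $e$ nonzero weights and strength $2e$ [14], [26], so it is sharp as well. Apply Theorem 4. ∎

*Example 2.* For $M=2n$ on the sphere or the BPSK alphabet with $n\ge2$, we have $(m_0,m_1,m_2)=(1,n,n-1)$ and $(t_1,t_2)=(-1,0)$. Then (17) reads

$$
\varepsilon(2n)=1-\frac1{4n^2}\Bigl(\sqrt{1+2(n-1)e^{-E}+e^{-2E}}+n\sqrt{1-e^{-2E}}+(n-1)(1-e^{-E})\Bigr)^2 .
$$

This is the known error probability of the biorthogonal code. Theorem 2 shows that no set of $2n$ real signals of energy $E$ in $n$ modes does better.

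The gap to the meta-converse can be large. For BPSK, the largest eigenvalue of $\int W_x\,d\nu$ is $\bigl((1+e^{-2E/n})/2\bigr)^n$. When this is at most $1/M$, the test $T_x=W_x$ shows that $\varepsilon_{\rm mc}(M)=0$. This happens for $n=8$, $M=16$ and $E=4$. The true minimum is then $\varepsilon(16)\approx1.06\times10^{-3}$, attained by the $[8,4,4]$ Reed–Muller code.

### B. Erasures, Fading and Unknown Phase

Sharp codes are optimal for a whole class of kernels at once. They therefore remain optimal for some channels with mixed outputs.

**Proposition 3.** *A sharp code minimizes the error probability among all codes of its size in its alphabet for each of the following modifications of the pure-loss channel.*

1. *With probability $p$, the entire output is replaced by a fixed state.*
2. *The energy $E$ is random, independent of the message, and known to the receiver.*
3. *The alphabet is PPM or constant weight, and all modes undergo the same uniformly distributed phase shift, unknown to the receiver.*

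*Proof.* In the first case, the error probability of any code is $(1-p)\mathsf P_{\mathsf e}(\mathcal C)+p(1-1/M)$. This includes block erasure and block depolarization of the kind considered in [8]. In the second case, it is the average over $E$ of the pure-loss error probability. Both claims follow from Theorem 4.

In the third case, the output is block diagonal in the total photon number:

$$
W_x=\bigoplus_{k\ge0}e^{-E}\frac{E^k}{k!}\,\bigl(|x\rangle\langle x|\bigr)^{\otimes k}.
$$

The weights do not depend on $x$. The optimal error probability is therefore the Poisson average of those for the pure-state channels with kernels $t^k$. Since $a_{\mathcal X}=0$ and a sharp code of size $M$ exists, every $t^k$ is admissible with $a=0$. By Theorem 4, the sharp code minimizes each term. ∎

## VI. Discussion

For real coherent-state signals of equal energy in the four alphabets considered, we obtained a converse bound for every code size up to the size of the alphabet, together with a complete description of its equality cases. The bound replaces the meta-converse as the criterion for exact optimality on these channels. Its extremal codes are designs with few distances, and they include the duals of the linear perfect codes. The same codes are optimal for error probability, for Holevo information, and for the Rényi entropies of order below two.

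The results have three limits. First, they compare codes within a fixed alphabet. Complex amplitudes and unequal energies are not covered, because the proof uses a real kernel that depends on a single inner product. Second, independent thermal noise in each mode is not covered. Third, sharp codes exist only for special parameters. For the other values of $M$, the bound is strict and does not identify the best code.

The last limit leaves natural test cases open. They include the 600-cell and the perfect binary Hamming and Golay codes of length at least seven, which are universally optimal for pair energies [17], [18] but are not sharp.
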